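\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[theorem]{Remark}
\newtheorem{Def}[theorem]{Definition}
\newtheorem{Ex}[theorem]{Example}
\newtheorem{Ass}[theorem]{Assumption}
\newcommand{\X}{\mathbb{X}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\A}{\mathrm{A}}
\newcommand{\B}{\mathrm{B}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}
\title[A critical time for cancelling memory]{A critical time for cancelling memory in non-instantaneous impulsive fractional evolution equations of order $1<\alpha<2$ with discrete spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

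\begin{abstract}
Arora, Mohan and Dabas steer an impulsive evolution equation of order $1<\alpha<2$ by a regularized feedback that pursues one target in each control window. The early controls can blow up as the regularization vanishes, and memory carries them into the later windows. We ask how long a window must be to cancel this memory. If the adjoint generator has a complete set of eigenvectors, with distinct eigenvalues $-\rho_n^\alpha<0$, we find an explicit time $T_*$, equal to $\pi D/\sin(\pi/\alpha)$ when $n/\rho_n\to D$. The reachable space is constant after $T_*$ for every bounded control operator. It increases strictly up to $T_*$ for scalar controls acting on every eigenspace. For the Dirichlet Laplacian on a smooth bounded domain, controlled from any nonempty open subset, it does not depend on time at all. For an approximately controllable linear part, a bounded nonlinearity and compact impulses, we deduce that the feedback converges if the later windows are longer than $T_*$. For powers of the Dirichlet Laplacian on an interval this threshold is exact: below it, there are impulse schedules and scalar controls for which the final error is unbounded.
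\end{abstract}
\keywords{Reachable space, non-instantaneous impulses, fractional derivative, Mittag-Leffler functions, M\"untz theorem}
\subjclass[2020]{93B03, 93B05, 34K37, 33E12, 30B60}
\maketitle

\section{Introduction}

Evolution equations of order $1<\alpha<2$ in time describe processes lying between diffusion and wave propagation. They have memory: a force applied in the past keeps acting in a way that the present position and velocity do not record. This matters in particular for systems with non-instantaneous impulses, introduced by Hern\'andez and O'Regan \cite{HO}. Such an impulse prescribes the state on a whole time interval, so the controller has to work in separate windows, and the memory couples these windows.

Much of the control theory of these equations concerns the closure of the reachable set. Keyantuo and Warma \cite{KW} proved interior approximate controllability of fractional wave equations. Mehandiratta, Manerikar and Leugering \cite{MML} recently characterized dense reachability on metric graphs and showed that exact reachability fails there. Control to rest is impossible, as L\"u and Zuazua showed \cite{LZ}. For $0<\alpha<1$, even null controllability at a single time fails with localized controls that are bounded in time \cite{CEM}.

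Arora, Mohan and Dabas \cite{AMD} studied the system
\begin{equation}\label{sys}
\left\{
\begin{aligned}
{}^C\mathrm{D}^\alpha_{0,t}x(t)&=\A x(t)+\B u(t)+f(t,x_{\sigma(t,x_t)}),&&t\in(s_j,\tau_{j+1}],\ 0\le j\le p,\\
x(t)&=h_j(t,x(\tau_j^-)),\quad x'(t)=h_j'(t,x(\tau_j^-)),&&t\in(\tau_j,s_j],\ 1\le j\le p,\\
x_0&=\psi,\quad x'(0)=\eta,
\end{aligned}\right.
\end{equation}
where
\begin{itemize}
\item $\A$ generates a cosine family on a Banach space $\X$, and $\B$ is a bounded operator from a separable Hilbert space $\U$ into $\X$,
\item $x_t$ is the history of $x$ at time $t$, and $\sigma$ is a state-dependent delay,
\item $0=s_0<\tau_1\le s_1<\dots<\tau_p\le s_p<\tau_{p+1}=T$, so that the $j$th control window has length $\ell_j=\tau_{j+1}-s_j>0$.
\end{itemize}
They choose a target $\xi_j$ for the end of each window. On every window they apply the optimal regulator of Mahmudov's resolvent method \cite{Ma}, with one common parameter $\lambda$, and then let $\lambda\downarrow0$. Their passage to the limit treats the controls on the earlier windows as bounded, but the bound obtained for them contains the factor $\lambda^{-2}$. These controls do blow up when an intermediate target is not exactly reachable, and the memory passes the blow-up on to the next window.

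This leads to the question of the present article: \emph{how long must a window be for its control to cancel exactly the effect of all earlier controls?} In other words, when does the reachable space $\mathscr R(\ell)$ of the linear system stop growing with the available time $\ell$? For the heat equation it is independent of time, by work of Fattorini \cite{Fa} and Seidman \cite{Se}. Seidman's argument uses the semigroup law and null controllability, and neither is available here.

Let $-\rho_n^\alpha<0$ be the distinct eigenvalues of $\A^*$, whose eigenvectors are assumed to be complete, and put
\begin{equation}\label{Tstar}
q=\frac{\alpha}{2-\alpha},\qquad
T_*=\limsup_{r\to\infty}\ \frac{q}{r}\sum_{n\ge1}\frac{2r^q\rho_n^q}{r^{2q}+\rho_n^{2q}}\in[0,\infty].
\end{equation}
Under Assumption \ref{assA} on $\A$, we prove the following.
\begin{enumerate}
\item For every $\B$, the space $\mathscr R(\ell)$ is constant for $\ell>T_*$. For a scalar control acting on every eigenspace, it increases strictly for $\ell\le T_*$ (Theorem \ref{reach}). No gap or density condition is needed.
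\item If $\A$ is self-adjoint and $y'=-(-\A)^{1/\alpha}y+\B u$ is null controllable in time $T_0$, then $\mathscr R(\ell)$ is constant for $\ell>T_0/|\cos(\pi/\alpha)|$ (Theorem \ref{transfer}). This gives time independence for the fractional wave equation with interior control on smooth bounded domains of any dimension.
\item Suppose that the linear part is approximately controllable, $f$ is bounded and the impulses are compact. Then the feedback of \cite{AMD} approaches all its targets if $\ell_1,\dots,\ell_p$ exceed one of these thresholds (Theorem \ref{conv}).
\item For a class of spectra that includes $\rho_n=n^s$, $0<s\le1$, the final error can be unbounded when the last window is too short (Theorem \ref{div}). For $\rho_n=n^s$ this happens for every length below $T_*$.
\end{enumerate}

The basic tool, Theorem \ref{muntz}, is an analogue for Mittag-Leffler functions of the theorem of Clarkson--Erd\H{o}s \cite{CE} and Schwartz \cite{Sc} on real exponentials. The plan of combining a Blaschke product, analytic continuation and a normal family comes from that classical theory. The closest work on Mittag-Leffler systems that we know is by Akopyan and Khachatryan \cite{AK}. Building on Dzhrbashyan's theory \cite{Dz}, they described the closed span on the half-line under a Blaschke condition, which here reads $\sum\rho_n^{-q}<\infty$. The use of Hardy spaces in a sector belongs to that school. To our knowledge, the exact length \eqref{Tstar} and the statements (1)--(4) are new.

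Section \ref{pre} collects notation and assumptions. Section \ref{lin} treats the linear equation without impulses, and Section \ref{fb} the feedback for \eqref{sys}. Section \ref{app} applies the results to fractional wave equations.

\section{Preliminaries}\label{pre}

All spaces are real, and are complexified when necessary. Powers are principal. We write
\[
\gamma=\frac\alpha2,\qquad \theta=\frac{\pi}{2q}=\frac\pi\alpha-\frac\pi2\in\Big(0,\frac\pi2\Big),\qquad \Sigma=\{\rho\ne0:|\arg\rho|<\theta\}.
\]
Note that $q>1$, $\cos\theta=\sin(\pi/\alpha)$ and $\sin\theta=|\cos(\pi/\alpha)|$. For a function $\varphi$ with values in a Hilbert space, $\widehat\varphi$ denotes its Laplace transform, and
\[
\|\varphi\|_{\beta,\ell}^2=\int_0^\ell t^\beta\|\varphi(t)\|^2\dd t,\qquad 0<\ell\le\infty.
\]
We fix $\beta\in[0,1)$. Pitt's inequality (see \cite{Be}) states that
\begin{equation}\label{pitt}
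\int_{\mathbb R}|y|^{-\beta}\|\widehat\varphi(iy)\|^2\dd y\le C_\beta\|\varphi\|_{\beta,\infty}^2.
\end{equation}

\subsection{The Mittag-Leffler kernel}
Let
\[
k(\rho,t)=t^{\alpha-1}E_{\alpha,\alpha}(-\rho^\alpha t^\alpha)=\sum_{j\ge1}\frac{(-\rho^\alpha)^{j-1}t^{\alpha j-1}}{\Gamma(\alpha j)}.
\]
The standard asymptotics of $E_{\alpha,\alpha}$ take the following form.

\begin{lem}[Theorems 1.3 and 1.4, \cite{Po}]\label{ML}\leavevmode
\begin{enumerate}
\item[(i)] Uniformly for $t>0$, $0\le\arg z\le\pi/\alpha$ and $\rho=e^{-i\pi/\alpha}z$,
\[
\alpha z^{\alpha-1}k(\rho,t)=e^{zt}+O\big((1+|z|t)^{-1}\big).
\]
In particular, $|\rho^{\alpha-1}k(\rho,t)|\le C$ for $\rho\in\Sigma$ and $t>0$.
\item[(ii)] If $\theta'<\theta$, then $|k(\rho,t)|\le C|t|^{\alpha-1}(1+|\rho t|)^{-2\alpha}$ for $|\arg\rho|+|\arg t|\le\theta'$.
\item[(iii)] For every $m$, as $t\to+\infty$,
\[
k(1,t)=\sum_{j=1}^m\frac{(-1)^j}{\Gamma(-\alpha j)}t^{-1-\alpha j}+O(t^{-1-\alpha(m+1)}).
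\]
\end{enumerate}
\end{lem}

For $\rho>0$ we have $k(\rho,t)=\rho^{1-\alpha}k(1,\rho t)$, and the Laplace transform of $k(\rho,\cdot)$ is $(z^\alpha+\rho^\alpha)^{-1}$ on $\re z\ge0$.

\subsection{The critical time}
Let $\Lambda=\{\rho_n\}$, where $0<\rho_1<\rho_2<\dots\to\infty$, and let $\mathsf n(r)=\#\{n:\rho_n\le r\}$. For $I\subset\Lambda$ put
\[
\chi(s)=\frac{2s^q}{1+s^{2q}},\qquad H_I(r)=\sum_{\rho_n\in I}\chi(\rho_n/r),\qquad H=H_\Lambda.
\]
Then $T_*=\limsup_{r\to\infty}qH(r)/r$.

\begin{lem}\label{dens}
We have $T_*<\infty$ if and only if $\mathsf n(r)=O(r)$, and $T_*=0$ if and only if $\mathsf n(r)=o(r)$. If $n/\rho_n\to D<\infty$, then $qH(r)/r\to\pi D/\sin(\pi/\alpha)$.
\end{lem}
\begin{proof}
The bound $H(r)\ge\chi(2)(\mathsf n(2r)-\mathsf n(r))$, summed dyadically, gives both ``only if'' statements. If $\mathsf n(r)=O(r)$, then
\[
\frac{H(r)}r=-\int_0^\infty\frac{\mathsf n(rs)}{rs}\,s\chi'(s)\dd s,
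\]
and $s\chi'(s)$ is integrable. The rest follows from dominated convergence and the value $\int_0^\infty\chi=\pi/(q\cos\theta)$.
\end{proof}

For finite $I\subset\Lambda$, the Blaschke product of $\Sigma$ with zero set $I$ is
\[
\mathcal B_I(\rho)=\prod_{\rho_n\in I}\frac{\rho_n^q-\rho^q}{\rho_n^q+\rho^q}.
\]
By the Schwarz lemma, a holomorphic function on $\Sigma$ which is bounded by $C$ and vanishes on $I$ is bounded by $C|\mathcal B_I|$. We shall often use the corresponding points
\begin{equation}\label{zrho}
z=re^{i(\pi/2+\varepsilon)},\qquad\rho=e^{-i\pi/\alpha}z=re^{-i(\theta-\varepsilon)},\qquad0<\varepsilon<\theta,
\end{equation}
for which $z^\alpha=-\rho^\alpha$ and $\re\rho^q=r^q\sin q\varepsilon$. At such a point,
\[
-\log|\mathcal B_I(\rho)|=\sum_{\rho_n\in I}\artanh\big(\chi(\rho_n/r)\sin q\varepsilon\big).
\]
Since $0\le\chi\le1$ and $\artanh$ is convex on $[0,1)$, it follows that
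\begin{equation}\label{bl}
\sin(q\varepsilon)H_I(r)\le-\log|\mathcal B_I(\rho)|\le\artanh(\sin q\varepsilon)H_I(r).
\end{equation}

\subsection{Reachable spaces}
\begin{Ass}\label{assA}\leavevmode
\begin{enumerate}
\item[(R1)] The space $\X$ is separable and reflexive with strictly convex dual. The operator $\A$ has compact resolvent and generates a uniformly bounded cosine family.
\item[(R2)] The eigenspaces $\ker(\A^*+\rho_n^\alpha)$, $\rho_n\in\Lambda$, are nonzero and span a dense subspace of $\X^*$.
\end{enumerate}
\end{Ass}
Condition (R1) is the setting of \cite{AMD}. Both conditions hold if $\A$ is self-adjoint and negative definite with compact resolvent on an infinite-dimensional Hilbert space. We call this \emph{the self-adjoint case}.

Let $\mathcal C_\gamma,\mathcal T_\gamma,\mathcal S_\gamma$ be the operator families of \cite{ZH,AMD}, and put $K(t)=t^{\gamma-1}\mathcal S_\gamma(t)$. The Laplace transforms of $\mathcal C_\gamma$, $\mathcal T_\gamma$ and $K$ are $z^{\alpha-1}(z^\alpha-\A)^{-1}$, $z^{\alpha-2}(z^\alpha-\A)^{-1}$ and $(z^\alpha-\A)^{-1}$. Under (R1), the operators $K(t)$ are compact and norm continuous in $t\ge0$ \cite[Section 2]{AMD}. If $\A^*x^*=-\rho^\alpha x^*$, then $K(t)^*x^*=k(\rho,t)x^*$.

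Let $\mathcal U_\ell$ be the Hilbert space of functions $v:(0,\ell)\to\U$ with the norm $\|v\|_{-\beta,\ell}$. Define
\[
L(\ell)v=\int_0^\ell K(t)\B v(t)\dd t,\qquad\mathscr R_\beta(\ell)=L(\ell)\,\mathcal U_\ell.
\]
Thus $L(\ell)v$ is the state $x(\ell)$ of ${}^C\mathrm D_{0,t}^\alpha x=\A x+\B u$, started from rest with $u(t)=v(\ell-t)$. The choice $\beta=0$ gives the usual reachable space for $\mathrm L^2$ controls, while $\beta=1-\gamma$ corresponds to the cost functional of \cite{AMD}. We have
\begin{equation}\label{adj}
(L(\ell)^*x^*)(t)=t^\beta\B^*K(t)^*x^*,\qquad\|L(\ell)^*x^*\|=\|\B^*K(\cdot)^*x^*\|_{\beta,\ell}.
\end{equation}

\begin{lem}[cf.\ Douglas \cite{Do}]\label{doug}
For $\ell<\ell'<\infty$, the following are equivalent:
\begin{enumerate}
\item[(a)] $\mathscr R_\beta(\ell)=\mathscr R_\beta(\ell')$;
\item[(b)] $L(\ell')=L(\ell)Q$ for a bounded operator $Q$;
\item[(c)] $\|L(\ell')^*x^*\|\le C\|L(\ell)^*x^*\|$ for all $x^*\in\X^*$.
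\end{enumerate}
\end{lem}
\begin{proof}
Under (a), let $Qv$ be the preimage of $L(\ell')v$ orthogonal to $\ker L(\ell)$. The graph of $Q$ is closed, which gives (b). Clearly (b) implies (a) and (c). Under (c), the map $L(\ell)^*x^*\mapsto L(\ell')^*x^*$ extends to a bounded operator on $\mathcal U_\ell$, whose adjoint satisfies (b).
\end{proof}

\begin{rem}\label{dense}
In the self-adjoint case, $t\mapsto K(t)x$ is analytic on $(0,\infty)$ by Lemma \ref{ML}(ii). If $\B^*K(t)x$ vanishes on an interval, then the meromorphic function $\B^*(w-\A)^{-1}x$ vanishes, and so do its residues. Hence every $\mathscr R_\beta(\ell)$ is dense if $\B^*$ is injective on each eigenspace. This argument is standard; compare \cite{KW}.
\end{rem}

\subsection{Mild solution, feedback law and assumptions}\label{law}
In this subsection and in Section \ref{fb}, $\beta=1-\gamma$.

\begin{Def}[\cite{AMD}]
A \emph{mild solution} of \eqref{sys} is a function $x$, piecewise continuous and left continuous on $[0,T]$, with history $x_0=\psi$, which equals $h_j(t,x(\tau_j))$ on $(\tau_j,s_j]$ and satisfies
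\[
x(t)=\mathcal C_\gamma(t-s_j)y_j+\mathcal T_\gamma(t-s_j)y_j'+(K*F)(t)-(K*F)(s_j),\qquad t\in(s_j,\tau_{j+1}].
\]
Here $F(t)=\B u(t)+f(t,x_{\sigma(t,x_t)})$ is integrable and $*$ is convolution on $(0,t)$. The data are $(y_0,y_0')=(\psi(0),\eta)$ and $(y_j,y_j')=(h_j,h_j')(s_j,x(\tau_j))$ for $j\ge1$.
\end{Def}

Solution concepts for impulsive Caputo equations differ, and some are disputed; see \cite{We}. We take this formula as the definition. Section \ref{lin} does not depend on it.

Let $u(t)=v_j(\tau_{j+1}-t)$ on the $j$th window and $u=0$ elsewhere, and write $L_j=L(\ell_j)$. Then
\[
x(\tau_{j+1})=w_j(x)+\sum_{i<j}M_{ji}v_i+L_jv_j.
\]
The term $w_j(x)$ collects the contributions of $y_j$, $y_j'$ and $f$. The memory operators are
\begin{equation}\label{mem}
M_{ji}v=\int_0^{\ell_i}\big[K(\tau_{j+1}-\tau_{i+1}+t)-K(s_j-\tau_{i+1}+t)\big]\B v(t)\dd t.
\end{equation}
Let $\mathscr J:\X\to\X^*$ be the duality mapping and let $\Phi_j=L_jL_j^*$. In this notation, the feedback \cite[(4.1)]{AMD} with targets $\xi_0,\dots,\xi_p$ is
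\begin{equation}\label{feed}
v_j=L_j^*\mathscr J\big[(\lambda\mathrm I+\Phi_j\mathscr J)^{-1}g_j\big],\qquad g_j=\xi_j-w_j(x)-\sum_{i<j}M_{ji}v_i.
\end{equation}
It satisfies $\lambda v_j=L_j^*\mathscr J[g_j-L_jv_j]$. Hence $v_j$ minimizes the convex functional $\|g_j-L_jv\|^2+\lambda\|v\|^2$ on $\mathcal U_{\ell_j}$.

A mild solution satisfying \eqref{feed} is called a \emph{closed-loop solution}. For $f=0$ it is given explicitly, window by window. Existence for general $f$ is treated in \cite[Section 4]{AMD}.

\begin{Ass}\leavevmode
\begin{enumerate}
\item[(H0)] Each $L_j$ has dense range.
\item[(H1)] There is $\phi\in\mathrm L^1(0,T)$ such that $\|f(t,\cdot)\|\le\phi(t)$ for a.e.\ $t$.
\item[(H2)] The maps $h_j(s_j,\cdot)$ and $h_j'(s_j,\cdot)$ send bounded sets to relatively compact sets.
\end{enumerate}
\end{Ass}

\section{The linear fractional control problem}\label{lin}

We first compare norms on different intervals for combinations of Mittag-Leffler functions, and then pass to reachable spaces by duality. For $t_0>0$ and $0<\varepsilon<\pi/2$, let $\Omega(t_0,\varepsilon)=\{t\neq t_0:|\arg(t-t_0)|<\varepsilon\}$.

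\begin{lem}\label{vit}
Let $\mathcal V$ be a linear space of holomorphic functions on $\re t>0$, with values in a Hilbert space and with finite norm $\|\cdot\|_{\beta,\infty}$. Suppose that $|t|\,\|\varphi(t)\|\le C\|\varphi\|_{\beta,\infty}$ for all $\varphi\in\mathcal V$ and $t\in\Omega(t_0,\varepsilon)$. Then for each $\ell>t_0$ there is $C'$ such that $\|\varphi\|_{\beta,\infty}\le C'\|\varphi\|_{\beta,\ell}$ on $\mathcal V$.
\end{lem}
\begin{proof}
Otherwise there are $\varphi_j\in\mathcal V$ with $\|\varphi_j\|_{\beta,\infty}=1$ and $\|\varphi_j\|_{\beta,\ell}\to0$. A subsequence tends to zero almost everywhere on $(t_0,\ell)$. By Vitali's theorem for vector-valued functions \cite[Theorem A.5]{ABHN}, it tends to zero throughout $\Omega(t_0,\varepsilon)$. Since $t^{\beta-2}$ is integrable on $(\ell,\infty)$, dominated convergence gives $\|\varphi_j\|_{\beta,\infty}\to0$ along the subsequence, a contradiction.
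\end{proof}

\begin{theorem}\label{muntz}
Let $\mathcal M$ be the real linear span of the functions $k(\rho_n,\cdot)$, $\rho_n\in\Lambda$.
\begin{enumerate}
\item[(i)] If $\ell>T_*$, there are $t_0\in(0,\ell)$, $\varepsilon_0>0$ and $C$ such that
\[
\|\varphi\|_{\beta,\infty}+\sup_{t\in\Omega(t_0,\varepsilon_0)}|t\varphi(t)|\le C\|\varphi\|_{\beta,\ell},\qquad\varphi\in\mathcal M.
\]
\item[(ii)] If $0<\ell<\ell'\le T_*$ and $\ell'<\infty$, no inequality $\|\varphi\|_{\beta,\ell'}\le C\|\varphi\|_{\beta,\ell}$ holds on $\mathcal M$.
\end{enumerate}
\end{theorem}
\begin{proof}
For (i), note that $T_*<\infty$. Hence $\sum\rho_n^{-q}<\infty$ and $H$ is locally bounded. Let $\varphi=\sum_{\rho_n\in I}c_nk(\rho_n,\cdot)$ with $I$ finite and $\|\varphi\|_{\beta,\infty}=1$. Then
\[
\widehat\varphi(z)=g(z^\alpha),\qquad g(w)=\sum_{\rho_n\in I}\frac{c_n}{w+\rho_n^\alpha}.
\]
Constants written $C$ do not depend on $\varphi$ or $I$.

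\medskip\noindent\textbf{Step (1):} \emph{A bound to the left of the imaginary axis.}
For $\re\zeta>0$ put $\rho=\zeta^{1/q}\in\Sigma$ and
\[
G(\zeta)=\rho^{(1-\beta-q)/2}\,\mathcal B_I(\rho)\,g(-\rho^\alpha).
\]
The zeros of $\mathcal B_I$ cancel the poles, so $G$ is holomorphic. Moreover,
\[
|G(\zeta)|^2\le C_\varphi|\zeta|^{(1-\beta)/q-1}(1+|\zeta|)^{-2\alpha/q}.
\]
The right side is a decreasing integrable function of $|\zeta|$, so $G$ belongs to the Hardy space $H^2$ of the half-plane. Since $|\mathcal B_I|=1$ on $\partial\Sigma$, a change of variable and \eqref{pitt} give
\[
\int_{\mathbb R}|G(is)|^2\dd s=q\int_{\mathbb R}|y|^{-\beta}|\widehat\varphi(iy)|^2\dd y\le C.
\]
Thus $|G(\zeta)|\le C(\re\zeta)^{-1/2}$. At the points \eqref{zrho}, this reads
\begin{equation}\label{left}
|g(z^\alpha)|\le Cr^{(\beta-1)/2}(\sin q\varepsilon)^{-1/2}|\mathcal B_I(\rho)|^{-1}.
\end{equation}
The same bound holds at $\bar z$.

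\medskip\noindent\textbf{Step (2):} \emph{A bound near the origin.}
Let $r_0=\rho_1/2$. For $|\rho|=r_0$ we have
\[
|\mathcal B_I(\rho)|\ge\prod_{n\ge1}\frac{\rho_n^q-r_0^q}{\rho_n^q+r_0^q}>0.
\]
For $\re z>0$, the Cauchy--Schwarz inequality gives $|g(z^\alpha)|\le C(\re z)^{(\beta-1)/2}$. Together with \eqref{left}, these estimates yield
\[
|g(z^\alpha)|\le C\big||\arg z|-\pi/2\big|^{-1/2},\qquad|z|=r_0,\quad|\arg z|<\pi/\alpha.
\]
The right side is integrable in $\arg z$. On this arc, $z^\alpha$ runs once around the circle $|w|=r_0^\alpha$, and $g$ has no pole in the corresponding closed disc. Cauchy's formula gives
\begin{equation}\label{origin}
|g(z^\alpha)|\le C\qquad\text{for }|z|\le r_0/2.
\end{equation}

\medskip\noindent\textbf{Step (3):} \emph{Proof of} (i).
Choose $T_*<T'<t_0<\ell$. Then choose $\varepsilon\in(0,\theta)$ so small that
\[
T_*\artanh(\sin q\varepsilon)<qT'\sin\varepsilon.
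\]
By \eqref{bl}, \eqref{left} and \eqref{origin}, we have $|g(z^\alpha)|\le Ce^{T'|z|\sin\varepsilon}$ on the two rays $\arg z=\pm(\pi/2+\varepsilon)$. The function $g(z^\alpha)$ is $O(|z|^{-\alpha})$ at infinity and has no pole in $|\arg z|<\pi/\alpha$. We may therefore move the contour in the Laplace inversion formula to these rays. This gives
\[
|\varphi(t)|\le\frac{C}{(\re t-T')\sin\varepsilon-|\im t|\cos\varepsilon},\qquad t\in\Omega(T',\varepsilon).
\]
In particular, $|t\varphi(t)|\le C$ on $\Omega(t_0,\varepsilon/2)$. Lemma \ref{vit} completes the proof of (i).

\medskip\noindent\textbf{Step (4):} \emph{Proof of} (ii).
Suppose that such an inequality holds. Then $\|\varphi\|_{\mathrm L^2(\ell,\ell')}\le C\|\varphi\|_{\mathrm L^2(0,\ell)}$ on $\mathcal M$. Choose $y_j\to\infty$ with $qH(y_j)/y_j\to T_*$, infinite values being allowed. Apply the Riesz representation theorem to the real and imaginary parts of $\varphi\mapsto\int_\ell^{\ell'}\varphi(t)e^{-iy_jt}\dd t$. We obtain a bounded sequence $(v_j)$ in $\mathrm L^2(0,\ell';\mathbb C)$, with $v_j=1$ on $(\ell,\ell')$, such that
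\[
F_j(\rho)=\int_0^{\ell'}k(\rho,t)e^{-iy_jt}v_j(t)\dd t
\]
vanishes on $\Lambda$. We may assume that $v_j$ converges weakly to some $v$.

The functions $\rho^{\alpha-1}F_j(\rho)$ are uniformly bounded on $\Sigma$. Applying \eqref{bl} to all finite $I\subset\Lambda$, we get
\begin{equation}\label{small}
|z^{\alpha-1}F_j(\rho)|\le C\exp\big(-\sin(q\varepsilon)H(r)\big)
\end{equation}
at the points \eqref{zrho}. Fix $s$ with $\re s<0$ and take $z=iy_j+s=r_je^{i(\pi/2+\varepsilon_j)}$. Then $r_j/y_j\to1$ and $y_j\varepsilon_j\to|\re s|$. Since $H(r)\ge\min(r/y,y/r)^qH(y)$, we have
\[
\liminf_{j\to\infty}\sin(q\varepsilon_j)H(r_j)\ge\ell'|\re s|.
\]
By Lemma \ref{ML}(i), $\alpha z^{\alpha-1}F_j(\rho)$ tends to $V(s)=\int_0^{\ell'}e^{st}v(t)\dd t$. So \eqref{small} gives $|V(s)|\le Ce^{\ell'\re s}$ for $\re s<0$. The same bound is obvious for $\re s\ge0$.

The entire function $e^{-\ell's}V(s)$ is thus bounded, and it tends to zero as $s\to+\infty$. Hence $v=0$. This contradicts $v=1$ on $(\ell,\ell')$.
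\end{proof}

\begin{theorem}\label{reach}
Let {\rm(R1)} and {\rm(R2)} hold, and let $0\le\beta<1$.
\begin{enumerate}
\item[(i)] For every bounded $\B$, the space $\mathscr R_\beta(\ell)$ is the same for all $\ell>T_*$.
\item[(ii)] Suppose that $\U=\mathbb R$ and that $\B^*$ is not identically zero on any of the spaces $\ker(\A^*+\rho_n^\alpha)$. Then $\mathscr R_\beta(\ell)\subsetneq\mathscr R_\beta(\ell')$ for all finite $\ell<\ell'\le T_*$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $x^*$ be a finite sum of eigenvectors. Each coordinate of $\B^*K(\cdot)^*x^*$ in an orthonormal basis of $\U$ lies in $\mathcal M$. Apply Theorem \ref{muntz}(i) to the coordinates and sum the squares. By \eqref{adj} and (R2), condition (c) of Lemma \ref{doug} holds whenever $T_*<\ell<\ell'$. This proves (i).

In case (ii), every element of $\mathcal M$ has the form $\B^*K(\cdot)^*x^*$. So condition (c) fails by Theorem \ref{muntz}(ii).
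\end{proof}

For the Laplacian in dimension two or more with simple eigenvalues, Weyl's law gives $T_*=\infty$. The next theorem covers such spectra when the control is strong enough. The idea is to apply Theorem \ref{muntz} to an auxiliary arithmetic progression instead of the spectrum.

\begin{theorem}\label{transfer}
In the self-adjoint case, let $P=(-\A)^{1/\alpha}$. Suppose that $y'=-Py+\B u$ is null controllable in time $T_0$, that is,
\begin{equation}\label{obs}
\|e^{-T_0P}x\|^2\le C\int_0^{T_0}\|\B^*e^{-sP}x\|^2\dd s,\qquad x\in\X.
\end{equation}
Then, for $0\le\beta<1$, the space $\mathscr R_\beta(\ell)$ is the same for all $\ell>T_0/|\cos(\pi/\alpha)|$.
\end{theorem}
\begin{proof}
Fix such an $\ell$, and choose $D$ with $T_0/\sin\theta<\pi D/\cos\theta<\ell$. Then choose $\theta'<\theta$ and $T'$ such that
\[
T_0<T'<\pi D\tan\theta'.
\]
Let $x$ be a finite sum of eigenvectors and let $\varphi(t)=\B^*K(t)x$.

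\medskip\noindent\textbf{Step (1):} \emph{We have $\|e^{-T'P}x\|\le C\|\varphi\|_{\beta,\infty}$.}
For $s>0$, the residue theorem gives
\[
e^{-s\rho_n}=\frac1{2\pi i}\int_{\partial\Sigma}e^{-s\rho}\frac{\alpha\rho^{\alpha-1}}{\rho^\alpha-\rho_n^\alpha}\dd\rho.
\]
On $\partial\Sigma$ we have $-\rho^\alpha=(iy)^\alpha$ with $y=\pm|\rho|$. So, for $s\ge T'-T_0$, the Cauchy--Schwarz inequality and \eqref{pitt} yield
\[
\|\B^*e^{-sP}x\|\le C\int_{\mathbb R}e^{-s|y|\cos\theta}|y|^{\alpha-1}\|\widehat\varphi(iy)\|\dd y\le C\|\varphi\|_{\beta,\infty}.
\]
Now apply \eqref{obs} to $e^{-(T'-T_0)P}x$.

\medskip\noindent\textbf{Step (2):} \emph{A scalar identity with an exponentially small remainder.}
By Lemma \ref{dens}, the sequence $\{n/D\}_{n\ge1}$ has critical time $\pi D/\cos\theta<\ell$. Let $\Omega=\Omega(t_0,\varepsilon_0)$ be the sector given by Theorem \ref{muntz}(i) for this sequence. Decrease $\varepsilon_0$ so that $\theta'+\varepsilon_0<\theta$. For each $t\in\Omega$, the Riesz representation theorem gives a scalar function $v_t$ with $\|v_t\|_{-\beta,\ell}\le C/|t|$ such that
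\[
F_t(\rho)=k(\rho,t)-\int_0^\ell k(\rho,s)v_t(s)\dd s
\]
vanishes at all the points $n/D$. By Lemma \ref{ML}(i) and (ii),
\[
\big|\rho^\alpha(1+\rho)^{-1}F_t(\rho)\big|\le C/|t|,\qquad|\arg\rho|<\theta'.
\]
Use the Blaschke products of this smaller sector, whose exponent is $q'=\pi/(2\theta')$. For real $\rho\ge\rho_1$ they give
\[
|F_t(\rho)|\le\frac C{|t|}\exp\Big(-\sum_{n\ge1}\omega\Big(\frac n{D\rho}\Big)\Big),\qquad\omega(s)=\log\Big|\frac{1+s^{q'}}{1-s^{q'}}\Big|\ge0.
\]
The sum equals $D\rho\int_0^\infty\omega\big(\lceil D\rho s\rceil/(D\rho)\big)\dd s$, and $\int_0^\infty\omega=\pi\tan\theta'$. By Fatou's lemma, the sum is at least $T'\rho$ for large $\rho$. Therefore
\begin{equation}\label{rem}
|F_t(\rho)|\le C|t|^{-1}e^{-T'\rho},\qquad\rho\ge\rho_1,\quad t\in\Omega.
\end{equation}

\medskip\noindent\textbf{Step (3):} \emph{Conclusion.}
By the definition of $F_t$,
\[
\varphi(t)=\int_0^\ell\varphi(s)v_t(s)\dd s+\B^*F_t(P)x,\qquad t\in\Omega.
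\]
Step (1) and \eqref{rem} give $|t|\,\|\varphi(t)\|\le C\|\varphi\|_{\beta,\infty}$ on $\Omega$. By Lemma \ref{vit}, $\|\varphi\|_{\beta,\infty}\le C\|\varphi\|_{\beta,\ell}$. Finite sums of eigenvectors are dense, so Lemma \ref{doug} completes the proof.
\end{proof}

\section{The feedback law for the fractional impulsive system}\label{fb}

We return to \eqref{sys}, with $\beta=1-\gamma$. The first theorem shows that no uniform bound on the earlier controls is needed once their memory can be cancelled.

\begin{theorem}\label{conv}
Let {\rm(R1)} and {\rm(H0)--(H2)} hold, and suppose that
\begin{equation}\label{sat}
\mathscr R_\beta(\ell_j)=\mathscr R_\beta(T),\qquad j=1,\dots,p.
\end{equation}
Then, for all targets $\xi_0,\dots,\xi_p$ and every family $(x^\lambda)_{\lambda>0}$ of closed-loop solutions,
\[
\|x^\lambda(\tau_{j+1})-\xi_j\|^2+\lambda\|v_j^\lambda\|^2\to0\quad\text{as }\lambda\downarrow0,\qquad j=0,\dots,p.
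\]
Condition \eqref{sat} holds if {\rm(R2)} holds and $\ell_1,\dots,\ell_p>T_*$. It also holds under the hypotheses of Theorem \ref{transfer} if $\ell_1,\dots,\ell_p>T_0/|\cos(\pi/\alpha)|$.
\end{theorem}
\begin{proof}
Translation to the right does not increase the norm with weight $t^{-\beta}$. So \eqref{mem} shows that $M_{ji}=L(T)S_{ji}$ with $\|S_{ji}\|\le2$. By \eqref{sat} and Lemma \ref{doug}, $M_{ji}=L_jQ_{ji}$ with $Q_{ji}$ bounded. Put
\[
N_{j,\lambda}(g)=\inf_{v\in\mathcal U_{\ell_j}}\big(\|g-L_jv\|^2+\lambda\|v\|^2\big)^{1/2}.
\]
This is a seminorm on $\X$, with $N_{j,\lambda}(g)\le\|g\|$ and $N_{j,\lambda}(L_jv)\le\sqrt\lambda\|v\|$. By (H0) it tends to zero pointwise as $\lambda\downarrow0$, and hence uniformly on compact sets.

Let $V_j=N_{j,\lambda}(g_j)$. Since $v_j^\lambda$ is the minimizer, $V_j^2$ is the quantity in the statement. From \eqref{feed} we obtain
\begin{equation}\label{rec}
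V_j\le N_{j,\lambda}\big(\xi_j-w_j(x^\lambda)\big)+\sum_{i<j}\|Q_{ji}\|V_i.
\end{equation}

Assume that $V_i\to0$ for all $i<j$. If $j\ge1$, then $x^\lambda(\tau_j)$ is bounded for small $\lambda$, so $y_j$ and $y_j'$ remain in a compact set by (H2). If $j=0$, they are fixed. The set $\{K(t)x:0\le t\le T,\ \|x\|\le1\}$ is relatively compact. By (H1), the convolutions involving $f$ lie in $\|\phi\|_{\mathrm L^1}$ times its closed convex hull. Hence $w_j(x^\lambda)$ remains in a compact set for small $\lambda$, and \eqref{rec} gives $V_j\to0$. The conclusion follows by induction.

The last two assertions follow from Theorems \ref{reach} and \ref{transfer}.
\end{proof}

We now show that the feedback can fail when the last window is too short, even for a linear system with a single impulse.

\begin{theorem}\label{div}
Let $\X$ be a Hilbert space with orthonormal basis $(e_n)$, and let $\A$ be the self-adjoint operator with $\A e_n=-\rho_n^\alpha e_n$. Take $p=1$ and $0<\tau_1<s_1<T$, and let $f$, $h_1$, $\psi$ and $\eta$ vanish. Assume that
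\begin{enumerate}
\item[(a)] $\kappa\Lambda\subset\Lambda$ for some $\kappa>1$;
\item[(b)] $\sum\rho_n^{-2a_0}<\infty$ for some $a_0\ge2$;
\item[(c)] $\Lambda$ has a subsequence $\Lambda'=\{\rho_m'\}$ such that
\[
\inf_m(\rho_{m+1}'-\rho_m')>0,\qquad m/\rho_m'\to D,\qquad T-\tau_1<\frac{\pi D}{\sin(\pi/\alpha)}.
\]
\end{enumerate}
For $a\ge a_0$, let $\U=\mathbb R$ and $\B u=ub$, where $b=\sum\rho_n^{-a}e_n$. Then {\rm(R1)}, {\rm(R2)} and {\rm(H0)--(H2)} hold. If $a$ is sufficiently large, there is a dense $G_\delta$ set of intermediate targets $\xi_0\in\X$ for which
\[
\limsup_{\lambda\downarrow0}\|x^\lambda(T)-\xi_1\|=\infty\qquad\text{for every }\xi_1\in\X.
\]
\end{theorem}
\begin{proof}
Condition (H0) follows from Remark \ref{dense}, and the other conditions are clear. Put $d=s_1-\tau_1$, $t_1=T-\tau_1=d+\ell_1$ and $M=M_{10}$. By \eqref{feed},
\[
x^\lambda(T)-\xi_1=-\lambda(\lambda+\Phi_1)^{-1}\xi_1+\mathcal E_\lambda\xi_0,\qquad\mathcal E_\lambda=\lambda(\lambda+\Phi_1)^{-1}ML_0^*(\lambda+\Phi_0)^{-1}.
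\]
The first term is bounded, and $\|\mathcal E_\lambda\|\le C/\lambda$. By the Banach--Steinhaus theorem, it suffices to derive a contradiction from
\begin{equation}\label{bdd}
\sup_{0<\lambda\le1}\|\mathcal E_\lambda\|<\infty.
\end{equation}
We shall show that \eqref{bdd} allows the state
\[
\xi_*=[K(t_1)-K(d)]b
\]
to be approximated too cheaply from the last window. Constants written $C$ may depend on $a$.

\medskip\noindent\textbf{Step (1):} \emph{A kernel with vanishing moments.}
Since $0<\beta<1$, the Laplace transform of $k(1,\cdot)$ gives
\[
\int_0^\infty t^\beta k(1,t)\dd t=\frac\beta{\Gamma(1-\beta)}\int_0^\infty\Big(1-\frac1{1+z^\alpha}\Big)z^{-1-\beta}\dd z>0.
\]
Let $(\Delta_\mu g)(t)=g(t)-\kappa^{1+\mu}g(\kappa t)$, as in Richardson extrapolation. This operator annihilates $t^{-1-\mu}$. It multiplies an absolutely convergent moment $\int_0^\infty t^sg(t)\dd t$ by $1-\kappa^{\mu-s}$.

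Fix an integer $m\ge a$. Apply to $k(1,\cdot)$ the operators $\Delta_{\alpha j}$, $1\le j\le m+1$. By Lemma \ref{ML}(iii), the result is $O(t^{-1-\alpha(m+2)})$ at infinity. Then apply $\Delta_{\beta+j}$ and $\Delta_{\beta+\alpha j-1}$ for $1\le j\le m$. None of the indices used equals $\beta$. After normalization, we obtain a finite sum $\Upsilon=\sum_{i\ge0}c_ik(\kappa^i,\cdot)$ such that
\begin{equation}\label{mom}
\int_0^\infty t^\beta\Upsilon\dd t=1,\qquad\int_0^\infty t^{\beta+j}\Upsilon\dd t=\int_0^\infty t^{\beta+\alpha j-1}\Upsilon\dd t=0\quad(1\le j\le m).
\end{equation}
Moreover, $t^\beta(1+t)^{\alpha(m+1)}\Upsilon(t)$ is integrable.

\medskip\noindent\textbf{Step (2):} \emph{Testing \eqref{bdd}.}
For $\nu\in\Lambda$ with $\nu\ge1$, put
\[
\varphi_\nu(t)=\nu^{1+\beta}\Upsilon(\nu t)=\nu^{\alpha+\beta}\sum_ic_ik(\kappa^i\nu,t).
\]
By (a), $\varphi_\nu=\B^*K(\cdot)x_\nu$ for a vector with $\|x_\nu\|\le C\nu^{a+\alpha+\beta}\le C\nu^{a+a_0}$.

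The function $g(t)=[K(t_1+t)-K(d+t)]b$ is smooth on $[0,\ell_0]$, because $d>0$. Extended by zero, it differs from its Taylor polynomial of degree $m$ at the origin by at most $Ct^{m+1}$ for all $t>0$. So \eqref{mom} gives
\begin{equation}\label{Mx}
ML_0^*x_\nu=\int_0^{\ell_0}t^\beta\varphi_\nu(t)g(t)\dd t=\xi_*+O(\nu^{-m-1}).
\end{equation}
Similarly, for all $t>0$ and $\rho\ge\rho_1$,
\[
\Big|\mathbf 1_{[0,\ell_0]}(t)k(\rho,t)-\sum_{j=1}^m\frac{(-\rho^\alpha)^{j-1}t^{\alpha j-1}}{\Gamma(\alpha j)}\Big|\le C\rho^{\alpha m}t^{\alpha(m+1)-1}.
\]
Indeed, this follows from the power series when $\rho t\le\min(1,\rho_1\ell_0)$, and otherwise it holds for each term separately. Using \eqref{mom} and the uniform boundedness of $k(\rho_n,\cdot)$ on $[0,\ell_0]$, we get
\begin{align*}
|\langle\Phi_0x_\nu,e_n\rangle|&=\rho_n^{-a}\Big|\int_0^{\ell_0}t^\beta\varphi_\nu(t)k(\rho_n,t)\dd t\Big|\\
&\le C\rho_n^{-a}\min(1,\rho_n/\nu)^{\alpha m}\le C\rho_n^{-a_0}\nu^{a_0-a}.
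\end{align*}
For $\lambda=\nu^{-2a}$, condition (b) now gives $\|(\lambda+\Phi_0)x_\nu\|\le C\nu^{a_0-a}$. Apply $\mathcal E_\lambda$ to this vector, and use \eqref{bdd} and \eqref{Mx}. The result is
\begin{equation}\label{rate}
\|\lambda(\lambda+\Phi_1)^{-1}\xi_*\|\le C\lambda^{1/2-\delta},\qquad\delta=\frac{a_0}{2a}.
\end{equation}
The left side is nondecreasing in $\lambda$, and $\Lambda$ contains a geometric progression. Hence \eqref{rate} holds for all $\lambda\in(0,1]$.

Let $v=L_1^*(\lambda+\Phi_1)^{-1}\xi_*$. Then
\[
\|v\|^2\le\langle(\lambda+\Phi_1)^{-1}\xi_*,\xi_*\rangle=\int_\lambda^\infty\|(s+\Phi_1)^{-1}\xi_*\|^2\dd s.
\]
Together with \eqref{rate}, this yields
\begin{equation}\label{cheap}
\|v\|\le C\lambda^{-\delta},\qquad\|\xi_*-L_1v\|\le C\lambda^{1/2-\delta},\qquad0<\lambda\le1.
\end{equation}

\medskip\noindent\textbf{Step (3):} \emph{Interpolation on $\Lambda'$.}
Fix $t_1<t_2<t_3<\pi D/\sin(\pi/\alpha)$. Let $y$ be large and let $I=\Lambda'\cap(0,Ry]$. For $r\le2y$, the points of $\Lambda'\setminus I$ contribute $O(R^{1-q}y)$ to $H_{\Lambda'}(r)$. By Lemma \ref{dens}, we can fix $R$ so that for all large $y$,
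\begin{equation}\label{HI}
qH_I(r)\ge t_3r,\qquad y/2\le r\le2y.
\end{equation}
Let $c_0$ be the infimum in (c), let $J=\#I$, and let $\mathcal B_i=\mathcal B_{I\setminus\{\rho_i'\}}$. Since $q>1$,
\[
|\mathcal B_i(\rho_i')|\ge\prod_{j\le J,\ j\ne i}\frac{|\rho_j'-\rho_i'|}{\rho_j'+\rho_i'}\ge\frac{(i-1)!\,(J-i)!}{(2Ry/c_0)^{J-1}}\ge\frac{(J-1)!}{(4Ry/c_0)^{J-1}}\ge e^{-4Ry/c_0}.
\]
Set $W=2+4R/c_0$, which does not depend on $a$. Take $\lambda=e^{-2Wy}$ in \eqref{cheap}, and define
\[
F(\rho)=k(\rho,t_1)-k(\rho,d)-\int_0^{\ell_1}k(\rho,t)v(t)\dd t,\qquad G(\rho)=\rho^{\alpha-1}F(\rho).
\]
The $n$th coordinate of $\xi_*-L_1v$ is $\rho_n^{-a}F(\rho_n)$. So, for some $\mathsf M=Ce^{2\delta Wy}\ge1$,
\[
|G|\le\mathsf M\ \text{ on }\Sigma,\qquad|G(\rho_n)|\le\mathsf M\rho_n^{a+\alpha-1}e^{-Wy}.
\]
Since $J=O(y)$, the function $\sum_{i\le J}G(\rho_i')\mathcal B_i/\mathcal B_i(\rho_i')$ is bounded on $\Sigma$ by $\mathsf Me^{-y}$ for large $y$. It agrees with $G$ on $I$. Therefore
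\begin{equation}\label{Gb}
|G|\le2\mathsf M|\mathcal B_I|+\mathsf Me^{-y}\qquad\text{on }\Sigma.
\end{equation}

\medskip\noindent\textbf{Step (4):} \emph{The contradiction.}
On the disc $|z-iy|\le c_1y$, consider
\[
\Psi(z)=\alpha z^{\alpha-1}e^{-t_1z}F(e^{-i\pi/\alpha}z).
\]
Choose $0<c_1\le\min(1/2,1/t_2)$ so small that $0<\arg z<\pi/\alpha$ on the disc, and that $t_3\sin q\varepsilon\ge qt_2\sin\varepsilon$ at all its points of the form \eqref{zrho}. This choice does not depend on $a$ or $y$. Let $c_2=\min(t_2-t_1,d,\ell_1)$.

For $\re z<0$, \eqref{bl} and \eqref{HI} give $|\mathcal B_I|\le e^{t_2\re z}$, and we also have $e^{-y}\le e^{t_2\re z}$. So \eqref{Gb} gives the first of the following bounds. Lemma \ref{ML}(i) gives the second:
\begin{equation}\label{two}
\begin{aligned}
|\Psi(z)|&\le C\mathsf Me^{-c_2|\re z|}&&\text{if }\re z<0,\\
|\Psi(z)-1|&\le C\mathsf Me^{-c_2|\re z|}&&\text{if }\re z\ge0.
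\end{aligned}
\end{equation}
Thus $|\Psi(\Psi-1)|\le C\mathsf M^2e^{-c_2|\re z|}$ on the whole disc. The mean of $|\re z|$ over its boundary is $2c_1y/\pi$, and the Poisson kernel is at least $1/3$ at points of the concentric disc of half the radius. By subharmonicity of $\log|\Psi(\Psi-1)|$,
\[
|\Psi(z)(\Psi(z)-1)|\le C\exp\big((4\delta W-c_1c_2/5)y\big),\qquad|z-iy|\le c_1y/2.
\]
Take $a$ so large that $4\delta W<c_1c_2/5$. The right side then tends to zero as $y\to\infty$. On the other hand, \eqref{two} gives $\Psi(iy-c_1y/2)\to0$ and $\Psi(iy+c_1y/2)\to1$. So for large $y$ there is a point between these two at which $|\Psi|=1/2$. At that point $|\Psi(\Psi-1)|\ge1/4$, which is a contradiction.
\end{proof}

\begin{rem}
The system in Theorem \ref{div} is approximately controllable, since one may take $v_0=0$ and use only the last window. The theorem therefore does not contradict the controllability statement of \cite{AMD}. It shows that the convergence of \eqref{feed}, asserted in the proof given there, needs an additional hypothesis such as \eqref{sat}.
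\end{rem}

\section{Application}\label{app}

We apply the results to fractional wave equations with Dirichlet boundary conditions. Whenever we say that the feedback converges, (H1) and (H2) are assumed.

\begin{Ex}[The interval]
Let $\A=\partial^2/\partial\xi^2$ on $\mathrm L^r(0,\pi)$, $2\le r<\infty$. This is the operator of \cite[Section 5]{AMD}, and it satisfies (R1). The functions $\sin n\xi$ span a dense subspace of the dual, so (R2) holds with $\rho_n=n^{2/\alpha}$. Lemma \ref{dens} gives $T_*=0$.

Hence the reachable space is independent of time for every bounded $\B$. Under (H0), the feedback converges for every impulse schedule.
\end{Ex}

\begin{Ex}[The exact threshold]
Let $\A=-(-\partial^2/\partial\xi^2)^{s/2}$, $s>0$, be the spectral power on $\mathrm L^2(0,\pi)$. Then $\rho_n=n^{s/\alpha}$, and
\[
T_*=\begin{cases}0,&s>\alpha,\\ \pi/\sin(\pi/\alpha),&s=\alpha,\\ \infty,&s<\alpha.\end{cases}
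\]
If $\ell_1,\dots,\ell_p>T_*$, the feedback converges for every $\B$ satisfying (H0).

Conversely, let $\ell<T_*$. Choose one impulse with $T-s_1=\ell$ and $0<s_1-\tau_1<T_*-\ell$. Conditions (a) and (b) of Theorem \ref{div} hold, with $\kappa=2^{s/\alpha}$. If $s=\alpha$, condition (c) holds with $\Lambda'=\Lambda$. If $s<\alpha$, then $\rho_{n+1}-\rho_n\to0$, so we can choose $\rho_m'$ within $o(1)$ of an arithmetic progression of any density $D$. In both cases, there is a scalar control satisfying (H0) for which the final error is unbounded for generic $\xi_0$.
\end{Ex}

\begin{Ex}[Higher dimensions]
Let $\A=\Delta$ on $\mathrm L^2(\mathcal D)$, where $\mathcal D\subset\mathbb R^N$ is bounded, smooth and connected. Let $\B$ be multiplication by the indicator of a nonempty open set $\mathcal O\subset\mathcal D$. For $\mu>1/2$, the equation $y'=-(-\Delta)^\mu y+\B u$ is null controllable in every positive time \cite{Mi}; see also \cite{MZ}. Since $1/\alpha>1/2$, Theorem \ref{transfer} gives
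\[
\mathscr R_\beta(\ell)=\mathscr R_\beta(\ell')\qquad\text{for all }\ell,\ell'>0.
\]
Condition (H0) follows from Remark \ref{dense} and the analyticity of eigenfunctions. So the feedback converges for every impulse schedule.

A scalar control behaves differently. Let $\mathcal D=\prod_{i=1}^N(0,\pi/\sqrt{c_i})$, where the $c_i>0$ are linearly independent over $\mathbb Q$. Suppose that $2^{-N}<1-1/\alpha$, as is the case for $N=2$ and $\alpha>4/3$. The eigenvalues $\sum c_im_i^2$ of $-\Delta$ are simple, and conditions (a) and (b) hold with $\kappa=4^{1/\alpha}$. Choosing $m_1,\dots,m_N$ greedily shows that every large $\mu$ lies within $O(\mu^{2^{-N}})$ of an eigenvalue. Thus $\rho_{n+1}-\rho_n\to0$, and (c) holds for a large enough $D$. For every schedule with one impulse of positive duration, Theorem \ref{div} provides a scalar control for which the feedback diverges for generic $\xi_0$.
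\end{Ex}

\section{Conclusions}

For generators satisfying Assumption \ref{assA}, a control window longer than the time \eqref{Tstar} can cancel exactly the effect of all earlier controls on the final state. For scalar controls acting on every eigenspace, no shorter time has this property. For the Dirichlet Laplacian with interior control on a smooth bounded domain, every window is long enough. These facts give convergence of the feedback of \cite{AMD} under (H0)--(H2), and the resulting threshold is exact for powers of the Dirichlet Laplacian on an interval.

We have not decided whether the reachable space is already saturated at $\ell=T_*$. The constants in Theorems \ref{muntz} and \ref{transfer} come from an argument by contradiction and are not explicit. Our reachable spaces concern the position only, and unbounded nonlinearities are not covered.

\end{document}
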